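\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}

\title{Structural functional identifiability of the mutual activation loop:\\
a short proof without inverse functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown rate law in a differential equation model is hardest to recover when its argument cannot be measured. Loman, Browning and Baker showed that, in a two-variable mutual activation loop, such a rate law can nevertheless be identified together with both decay rates. Their proof inverts the unknown function, solves a functional equation in two variables, and then joins the conclusions across intervals of monotonicity. We give a shorter proof that needs none of these operations. It compares two derivatives of the output at two suitably chosen initial states. The argument recovers their whole classification for this model and removes their assumption that the function is locally invertible. It also applies to their chemical reaction network model.
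\end{abstract}

\noindent\textbf{Keywords:} structural identifiability, unknown functions, hybrid models, partial observation

\section{Introduction}

Many dynamical models combine terms of known form with a rate law that has to be learnt, for instance by a neural network~\cite{rackauckas}. A learnt rate law can be given a scientific interpretation only if no other one would explain perfect data equally well. For scalar parameters this is the problem of structural identifiability~\cite{bellman}. It can be studied by comparing Taylor coefficients of the output~\cite{pohjanpalo}, by relating the states of two candidate models~\cite{vajda}, or by eliminating the hidden variables~\cite{ljung}. For unknown functions, an early general study is that of Busvelle and Gauthier~\cite{busvelle}, who ask for recovery from each single experiment.

Loman, Browning and Baker~\cite{lbb} recently applied elimination to models with both unknown functions and unknown parameters. Their central result is the classification for the two-parameter mutual activation loop~\cite[Proposition~4.2]{lbb}, with its single-parameter companion~\cite[Proposition~4.1]{lbb}. The difficult case is the one in which the unknown function $f$ acts on the hidden variable. Their proof of it~\cite[Section~S1.1]{lbb}, the only one we know of, has three stages. It expresses the hidden variable through $f^{-1}$. It then solves the resulting functional equation by a change of variables, mixed and repeated differentiation, and a case distinction. Lastly, it treats non-monotone $f$ branch by branch, leaving implicit how the branches of two competing functions are paired. Their later work on observation maps~\cite{lbb2} also proceeds by inversion.

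Here we prove the classification directly from the model equations, in two short steps. First, if a competing model had the wrong decay rate for the observed variable, then subtracting the relations at two initial states would make $f$ an exponential on some interval, and an exponential satisfies neither relation. Second, once this rate is known, the other unknowns follow from the fact that two points determine a line. Neither step requires the true function or its competitor to be locally invertible.

Matching output derivatives at time zero is the idea of Pohjanpalo~\cite{pohjanpalo}. The intermediate relation $f'=sf+r$ also occurs in~\cite{lbb}, in the form that $1/(f^{-1})'$ is affine. What we add is the choice of initial states that yields this relation by one subtraction, and a counting observation that replaces the treatment of branches. The easy cases, in which $f$ is affine or its argument is observed, are proved as in~\cite{lbb} and are included for completeness.

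\section{Definitions and scope}\label{sec:def}

Each model below has state $(X_1,X_2)\in\R^2$, and its \emph{output} is the trajectory of one of the two variables. Unknown functions are taken from $C^2(\R)$. The proof in~\cite{lbb} also uses second derivatives, and Appendix~\ref{app} shows that $C^1(\R)$ would do.

\begin{definition}
Two choices of the unknowns are \emph{equivalent} if they generate the same set of outputs as the initial state ranges over $\R^2$. At a given choice, an unknown function or parameter is \emph{structurally identifiable} if it is the same in all equivalent choices. It is \emph{structurally non-identifiable} if it takes uncountably many values among them.\footnote{This is the counting criterion in the footnote to \cite[Definition~2.1]{lbb}, and the proofs there likewise establish non-identifiability by exhibiting continuous families. The supremum in that definition has to be read over bounded sets, since the functions in \cite[Proposition~4.2(ii)]{lbb} differ by unbounded linear terms. Our families establish non-identifiability in that sense too.}
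\end{definition}

This is the equivalence used in~\cite{lbb}, as spelled out in~\cite[Definition~2.1]{lbb2}. Our identifiability proofs use only that equivalent choices produce the same initial values of the output and its first two derivatives. They therefore apply equally if equivalence is taken to mean equality of the second-order input--output relations.

Beyond calculus, we need only Baire's theorem on the line~\cite{oxtoby}: \emph{if a non-empty open or closed set $E\subseteq\R$ is covered by countably many closed sets, then one of them contains a non-empty set $E\cap I$ with $I$ an open interval.}

Section~\ref{sec:loop} proves the classification for the mutual activation loop. Section~\ref{sec:crn} treats the one other result of~\cite{lbb} whose proof inverts an unknown function.

\section{Determining structural identifiability by matching derivatives}\label{sec:loop}

\subsection{Two-parameter mutual activation loop model}

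The model, with unknown function $f$ and unknown real parameters $c$ and $d$, is
\begin{equation}\label{eq:model}
  \dot X_1=f(X_2)-cX_1,\qquad \dot X_2=X_1-dX_2 .
\end{equation}
We write $(g,a,b)$ for a competitor to the choice $(f,c,d)$.

\begin{proposition}\label{prop:main}
The model in Equation~\eqref{eq:model} has the following properties.
\begin{enumerate}
\item Let $X_1$ be the output, and let $d\ne0$. If $f$ is non-affine, then $f$, $c$ and $d$ are structurally identifiable. If $f$ is affine and non-constant, then all three are structurally non-identifiable.
\item Let $X_2$ be the output. Then two choices are equivalent exactly when they share the number $c+d$ and the function $y\mapsto f(y)-cdy$. Thus the choices equivalent to $(f,c,d)$ are
\begin{equation}\label{eq:family}
  a\in\R,\qquad b=c+d-a,\qquad g(y)=f(y)+(ab-cd)y,
\end{equation}
and $f$, $c$ and $d$ are structurally non-identifiable.
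\end{enumerate}
\end{proposition}

A locally invertible function is non-constant, so this contains~\cite[Proposition~4.2]{lbb}.

\begin{proof}[Proof of part (i) for non-affine $f$]
Let $(g,a,b)$ be equivalent to $(f,c,d)$, and put $\delta=c-a$. For every initial state $(x,y)$ of the model, the competitor has an initial state $(x,z)$ with the same output. Equating the two values of $\dot X_1(0)$, and then those of $\ddot X_1(0)$, gives
\begin{align}
  g(z)&=f(y)-\delta x,\label{eq:first}\\
  f'(y)(x-dy)&=g'(z)(x-bz)+\delta\bigl(f(y)-cx\bigr).\label{eq:second}
\end{align}
There may be many candidates for $z$, but:
\begin{center}
$(*)$\quad\emph{as $z$ ranges over a level set of $g$, only countably many lines $x\mapsto g'(z)(x-bz)$ occur.}
\end{center}
Indeed, the points with $g'(z)\neq0$ are isolated in the level set, so there are countably many of them, and all other points give the zero line.

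\medskip\noindent
\textit{Step 1: if $f$ is non-affine, then $a=c$.}
Suppose that $\delta\ne0$. For each $y$, use the two initial states with $x=f(y)/\delta+j$, where $j=0,1$. Equation~\eqref{eq:first} becomes $g(z)=-\delta j$, a level that does not depend on $y$. By $(*)$, Equation~\eqref{eq:second} therefore has the form
\begin{equation}\label{eq:pair}
  f'(y)\Bigl(\frac{f(y)}{\delta}+j-dy\Bigr)=A_jf(y)+B_j,\qquad j=0,1,
\end{equation}
where $(A_0,B_0,A_1,B_1)$ belongs to a fixed countable set. (The line $px+q$ gives $A_j=p/\delta-a$ and $B_j=q+(p-\delta c)j$.) Each quadruple satisfies Equations~\eqref{eq:pair} on a closed set of $y$. By Baire's theorem applied to $\{f''\ne0\}$, a single quadruple does so throughout an open interval $J$ on which $f''\neq0$.

Subtracting the two equations gives $f'=sf+r$ on $J$, with constants $s=A_1-A_0$ and $r=B_1-B_0$. Since $f''\ne0$, we have $s\ne0$ and $f(y)=Ke^{sy}-r/s$ with $K\ne0$. The left-hand side of Equation~\eqref{eq:pair} now contains the non-zero term $(sK^2/\delta)e^{2sy}$, while every other term on either side is a multiple of $1$, $e^{sy}$ or $ye^{sy}$. These four functions are linearly independent on $J$, a contradiction.

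\medskip\noindent
\textit{Step 2: if $a=c$, $d\ne0$ and $f$ is non-constant, then $b=d$ and $g=f$.}
Fix $y$ in the non-empty open set $U=\{f'\ne0\}$. As $\delta=0$, Equations~\eqref{eq:first}--\eqref{eq:second} say that, at every real $x$, the line $f'(y)(x-dy)$ meets one of the countably many lines of the level set $\{g=f(y)\}$. It meets one of them twice, and so equals it. Hence some $z$ satisfies
\[
  g(z)=f(y),\qquad g'(z)=f'(y),\qquad bz=dy .
\]
Taking $y\ne0$ shows that $b\ne0$. With $\lambda=d/b$, we obtain
\[
  g(\lambda y)=f(y),\qquad g'(\lambda y)=f'(y)\qquad\text{for all }y\in U.
\]
Differentiating the first identity and comparing with the second gives $\lambda=1$. So $b=d$, and $g=f$ and $g'=f'$ on $U$. Exchanging the two choices shows that $g'=f'$ also wherever $g'\neq0$. At all other points both derivatives vanish. Thus $g-f$ is constant, and it is zero on $U$.
\end{proof}

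\begin{proof}[Proof of part (i) for affine $f$]
Let $f(y)=my+n$ with $m\neq0$. Eliminating $X_2$ gives
\begin{equation}\label{eq:affine}
  \ddot X_1+(c+d)\dot X_1+(cd-m)X_1=dn .
\end{equation}
The pair $(X_1(0),\dot X_1(0))$ takes every value in $\R^2$, so the outputs are exactly the solutions of this equation. Two non-constant affine choices are therefore equivalent if and only if they share $c+d$, $cd-m$ and $dn$. For every $a$ close to $c$, these are shared by the choice with $b=c+d-a$ and $g(y)=(m+ab-cd)y+dn/b$. Since $ab-cd=(a-c)(d-a)$, each of $g$, $a$ and $b$ takes uncountably many values.
\end{proof}

\begin{proof}[Proof of part (ii)]
Substituting $X_1=\dot X_2+dX_2$ shows that the outputs are exactly the solutions of
\[
  \ddot X_2=-(c+d)\dot X_2+\bigl(f(X_2)-cdX_2\bigr).
\]
As $X_2(0)$ and $\dot X_2(0)$ are arbitrary, the outputs determine, and are determined by, $c+d$ and the function $f(y)-cdy$. This gives Equation~\eqref{eq:family}, in which each of $g$, $a$ and $b$ again takes uncountably many values.
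\end{proof}

The observation $(*)$ and Baire's theorem serve only to accommodate non-injective competitors. If $g$ is injective, each level supplies at most one line, and both can be omitted.

The remaining hypotheses in part~(i) are needed for identifiability. If $d=0$, replacing $X_2$ by $X_2-k$ and $f$ by $f(\cdot+k)$ leaves $X_1$ unchanged. If $f$ is constant, then $d$ has no effect on $X_1$. Hence $X_1$ determines the triple $(f,c,d)$ \emph{if and only if} $f$ is non-affine and $d\ne0$.

\subsection{Single-parameter mutual activation loop model}

Suppose now that the two decay rates are known to be equal, so that $c=d$ and $a=b$. The next statement contains~\cite[Proposition~4.1]{lbb}.

\begin{proposition}\label{prop:single}
With equal decay rates, $f$ and $d$ are structurally identifiable
\begin{enumerate}
\item from the output $X_2$;
\item from the output $X_1$, if $f$ is non-constant and $d\neq0$.
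\end{enumerate}
\end{proposition}

\begin{proof}
For part~(i), Equation~\eqref{eq:family} gives $2b=2d$, and then $g=f$.

For part~(ii), by Step~2 it suffices to show that $b=d$. If either $f$ or $g$ is non-affine, this is Step~1, which places no condition on the rates. Suppose both are affine. Then $g$ is non-constant, since otherwise $X_1(0)$ would determine $\dot X_1(0)$, which is false for non-constant $f$. The coefficient of $\dot X_1$ in Equation~\eqref{eq:affine} now gives $2b=2d$.
\end{proof}

\section{Application to a chemical reaction network}\label{sec:crn}

In the reaction network of~\cite[Section~6.1]{lbb}, the unknown function enters both equations:
\begin{equation}\label{eq:crn}
  \dot X_1=f(X_2)-dX_1,\qquad \dot X_2=X_1-f(X_2).
\end{equation}
The same two initial states give~\cite[Proposition~6.2]{lbb}, again without local invertibility.

\begin{proposition}\label{prop:crn}
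In Equation~\eqref{eq:crn}, let $X_1$ be the output and let $f$ be non-affine. Then $d$ is structurally identifiable. The function $f$ is structurally non-identifiable, since $(f(\cdot+k),d)$ is equivalent to $(f,d)$ for every $k\in\R$.
\end{proposition}

\begin{proof}
Replacing $X_2$ by $X_2-k$ proves the stated equivalence. The translates are uncountably many, because their values $f(k)$ at the origin fill an interval.

Let $(g,b)$ be equivalent to $(f,d)$, and suppose that $\delta=d-b\ne0$. Equation~\eqref{eq:first} is unchanged, and Equation~\eqref{eq:second} becomes
\[
  f'(y)\bigl(x-f(y)\bigr)=g'(z)\bigl(x-g(z)\bigr)+\delta\bigl(f(y)-dx\bigr).
\]
The observation $(*)$ holds for the lines $g'(z)(x-g(z))$ for the same reason as before. Taking $x=f(y)/\delta+j$ as in Step~1, we find an interval on which $f''\neq0$ and
\[
  f'(y)\bigl((1/\delta-1)f(y)+j\bigr)=A_jf(y)+B_j,\qquad j=0,1,
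\]
where $A_j=g'(z_j)/\delta-b$ for some points $z_0,z_1$. Subtraction gives $f(y)=Ke^{sy}-r/s$ there, with $K\ne0$ and $s=A_1-A_0\neq0$. The coefficient of $e^{2sy}$ then forces $\delta=1$. But $A_0\ne A_1$ shows that $g$ is also non-affine, so exchanging the two choices gives $-\delta=1$, a contradiction.
\end{proof}

The closing contradiction between $\delta=1$ and $\delta=-1$ is the one reached in~\cite{lbb}.

\section{Discussion}

Eliminating a hidden variable that sits inside an unknown function means inverting that function. For the models above this can be avoided, by choosing initial states that hold the competitor's function at a fixed level. Local invertibility then turns out to be a requirement of the elimination method only. In particular, the results cover rate laws that vanish below a threshold or saturate exactly, and they rule out competitors of that kind.

The method uses that both models are affine in the observed variable, so that each level set contributes a family of lines. We have not addressed systems with several hidden variables, or recovery from finite and noisy data.

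\appendix
\section{Continuously differentiable functions}\label{app}

All three propositions remain true if the unknown functions range over $C^1(\R)$. The second derivative was used only to find an interval on which Equations~\eqref{eq:pair} hold with fixed constants and $f$ is non-affine. Such an interval can be found as follows, and the same argument serves in Proposition~\ref{prop:crn}.

Let $N$ be the closed set of points that have no neighbourhood on which $f$ is affine. It is non-empty because $f$ is non-affine, and it has no isolated points because $f'$ is continuous. Baire's theorem applied to $N$ gives points $\alpha<\beta$ of $N$, with a further point of $N$ between them, such that one quadruple satisfies Equations~\eqref{eq:pair} on $N\cap[\alpha,\beta]$. On this set $f'-sf-r=0$. On each component of $[\alpha,\beta]\setminus N$, the function $f'-sf-r$ is affine and tends to zero at both ends, so it vanishes there too.

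Hence $f'=sf+r$ on $[\alpha,\beta]$. As $f$ is non-affine there, $f(y)=Ke^{sy}-r/s$ with $s,K\ne0$. It follows that $[\alpha,\beta]\subseteq N$, so $J=(\alpha,\beta)$ is the required interval.

\end{document}
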